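# GLOBAL CUBIC CONVERGENCE OF A RANDOMIZED CONTINUATION METHOD FOR GENERIC POLYNOMIAL SYSTEMS OF DEGREE AT LEAST NINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuation method joining the Chebyshev and super-Halley methods when its parameter is drawn anew at each step. The parameter is complex, and its law has full support, a finite logarithmic moment and two prescribed atoms. For a generic complex polynomial system of degree $d\ge 9$, in any number of variables, the method converges cubically to a zero with probability one from almost every initial point. The expected number of steps for accuracy $\varepsilon$ is at most $C+\log_3\log_2(1/\varepsilon)$, where $C$ depends on the system and the law but not on the initial point. Examples show that genericity cannot be dropped and that no bounded set of parameters serves all generic systems.

*2020 Mathematics Subject Classification:* 65H10, 37F80, 37H12.

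*Key words and phrases:* continuation method, global convergence, random iteration, polynomial systems.

## 1. Introduction

We consider the computation of a zero $\tau$ of a nonlinear equation
$$F(w)=0 \tag{1}$$
from the values of $F$, $F'$ and $F''$ at the current point. Put
$$u=F'(w)^{-1}F(w),\qquad L=F'(w)^{-1}F''(w)(u,\cdot).$$
Newton's method replaces $w$ by $w-u$. The third order Chebyshev and super-Halley methods replace it by
$$A_0(w)=w-u-\tfrac12Lu,\qquad A_1(w)=w-u-\tfrac12L(I-L)^{-1}u. \tag{2}$$
The continuation method between them is
$$A_\alpha=(1-\alpha)A_0+\alpha A_1=A_0+\alpha\Delta,\qquad \Delta=-\tfrac12L^2(I-L)^{-1}u. \tag{3}$$
For fixed $\alpha\in[0,1]$, Prashanth and Gupta [8] studied its semilocal convergence, and Nisha, Parida and Kumari [7] gave a convergence ball under majorant conditions. Such results need a good initial point. Continuation in the classical sense [1] is meant to remove this need, and we ask whether (3) can do so.

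There is a well known obstruction. Answering a question of Smale [10], McMullen [6] proved that in each degree $d\ge4$ no iteration which is rational in the point and the coefficients finds a root for an open dense set of univariate polynomials and initial points. Shub and Smale [9] obtained general convergence by allowing complex conjugation. In several variables the global dynamics is intricate even for Newton's method on two quadratic equations [3].

The closest earlier result is due to Sumi [11]. For any univariate polynomial of degree at least two, the iteration $w\mapsto w-\lambda u$ converges almost surely from every non-critical point, if $\lambda$ is drawn at each step uniformly from a disc $|\lambda-1|\le r$ with $\frac12<r<1$. The idea of avoiding McMullen's obstruction by a random parameter is his. His theorem concerns one variable, and the noise makes the rate linear. In optimization, Huynh and Engquist [4] proved almost sure, eventually quadratic convergence of a randomized Newton method on a torus.

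Every map $A_\alpha$, $\alpha\in\mathbb C$, has order at least three. The parameter can therefore be changed at every step without sacrificing the order, and we study
$$w_{m+1}=A_{\alpha_m}(w_m),\qquad m=0,1,\dots, \tag{4}$$
where the $\alpha_m$ are independent with a common law satisfying $(M_1)$ and $(M_2)$ below. There is no line search, acceptance test or restart. Theorem 3.4 shows that for generic systems of degree $d\ge9$ on $\mathbb C^n$ and almost every $w_0$, cubic convergence sets in after a random time whose tail has an exponential bound independent of $w_0$.

Two difficulties arise in several variables. First, a scalar parameter moves the next iterate only along a line, which in general misses the current point, so small descent steps are not available. We treat this by a rank condition of Kalman type, in the spirit of discrete-time control theory [5]. Second, the maps have poles and points of indeterminacy, near which orbits might remain for ever. We show that such behaviour produces an infinite chain of algebraic conditions on $F$, and we exclude these chains by counting dimensions.

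Section 2 collects the preliminary lemmas. Section 3 proves the main theorem, and Section 3.1 gives special cases and applications. Section 4 contains a remark and two examples, and Section 5 concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $B(w,r)$ is the open ball with center $w$ and radius $r$.

## 2. Preliminaries

Let $d\ge3$, and let $\mathcal H_d$ be the space of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $d$. A property is *generic* if it holds outside a proper algebraic subset of $\mathcal H_d$. We write $F_d$ for the homogeneous part of degree $d$ of $F$, and $\Omega$ for the set where $F'$ and $I-L$ are invertible. Put
$$\alpha_*=\frac{2d-1}{d-1},\qquad \chi_d(\alpha)=\frac{(d-1)\,[\,2d-1-(d-1)\alpha\,]}{2d^2}.$$
We make the following assumptions on the law $\mu$ of the parameters.

- $(M_1)$ The support of $\mu$ is $\mathbb C$, and $\int\log(1+|\alpha|)\,d\mu<\infty$.
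- $(M_2)$ $\mu(\{0\})>0$ and $\mu(\{\alpha_*\})>0$.

For example, give positive, sufficiently rapidly decreasing weights to all Gaussian rationals. This law $\mu_0$ satisfies both assumptions for all $n$ and $d$.

We call $w_0$ *admissible* if almost surely all iterates (4) lie in $\Omega$. If $w$ is admissible, then so is $A_\alpha(w)$ for $\mu$-almost every $\alpha$.

**Lemma 2.1.** *(i) Let $\tau$ be a simple zero of $F$. There are $C_0\ge1$ and $c_0\ge\log2$ with the following property, where $\eta(\alpha)=\log(C_0(1+|\alpha|))$. If $c\ge c_0$, $|w_0-\tau|<e^{-2c}$ and $\eta(\alpha_i)\le2^ic$ for all $i<m$, then $w_m\in\Omega$ and*
$$|w_m-\tau|\le e^{-(3^m+2^m)c}\le2^{-3^m}.$$
*The same constants serve all nearby systems at their nearby zeros.*

*(ii) As $t\to\infty$ in $\mathbb C$, $A_\alpha(t\xi)/t\to\chi_d(\alpha)\xi$ locally uniformly on $\{\xi:\det F_d'(\xi)\ne0\}$.*

*Proof.* Let $h=w-\tau$ and $D=F'(\tau)^{-1}F''(\tau)$. Then $u=h-\frac12D(h,h)+O(|h|^3)$ and $L=D(h,\cdot)+O(|h|^2)$, uniformly for nearby systems. Hence $|A_\alpha(w)-\tau|\le C_0(1+|\alpha|)|h|^3$ near $\tau$, and (i) follows by induction.

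The map $\xi\mapsto A_\alpha(t\xi)/t$ is the method (3) for the system $t^{-d}F(t\xi)$, which tends to $F_d$. For $F_d$, Euler's identity gives $u=\xi/d$ and $L=(1-1/d)I$. This proves (ii). □

We now pass to homogeneous coordinates $x=(x_0,\dots,x_n)$. A point $w\in\mathbb C^n$ is identified with $(1,w)$, and a vector of $\mathbb C^n$ with an element of $E=\{x_0=0\}$. Points of $\mathbb P(E)\subset\mathbb P^n$ are called *infinite*, and the others *finite*. Let $\tilde F$ be the homogenization of $F$ in degree $d$, and put
$$Q_x=\frac{\tilde F''(x)}{d(d-1)},\qquad C_x=\frac{\tilde F'''(x)}{d(d-1)(d-2)}.$$
By Euler's identity these symmetric multilinear maps are equivalent to the 2-jet and the 3-jet of $\tilde F$ at $x\ne0$. Either can be prescribed arbitrarily at one point. For $x=(1,w)$ and $h,h'\in E$,
$$F(w)=Q_x(x,x),\quad F'(w)h=d\,Q_x(x,h),\quad F''(w)(h,h')=d(d-1)Q_x(h,h'). \tag{5}$$

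**Lemma 2.2.** *Let $w\in\Omega$, $x=(1,w)$, $Q=Q_x$ and $\gamma=(d-1)/(2d^2)$. Put $a=A_0(w)$, $z=A_{\alpha_*}(w)$ and*
$$k=x-du,\quad l=x-(I-L)^{-1}u,\quad y=x+(d-1)k,\quad g=\frac{k}{2d}-\frac{2d-1}{2}\,l .$$
*Then*
$$A_1(w)=\frac{(d-1)x+k}{2d}+\frac l2,\qquad Q(x,k)=0,\qquad Q(y,l)=0, \tag{6}$$
$$Q(x,a)=\gamma\,[(2d-1)Q(x,x)-Q(k,k)], \tag{7}$$
$$Q(x,z)=Q(k,g),\qquad Q(y,g)=d\gamma\,Q(k,k). \tag{8}$$
*Moreover, with $p=x-a-u$,*
$$F(w)=F'(w)u,\quad F'(w)p=\tfrac12F''(w)(u,u),\quad F'(w)\Delta+F''(w)(u,p-\Delta)=0. \tag{9}$$

*Proof.* The first two identities in (6) follow from (2) and (5). Since $y=dx-d(d-1)u$, we have $Q(y,h)=F'(w)(I-L)h$ for $h\in E$. Also $Q(y,x)=F(w)$, so $Q(y,l)=0$.

By (5), $Q(x,a)=\frac{d-1}{d}Q(x,x)-\frac{d-1}{2}Q(u,u)$. Together with $d^2Q(u,u)=Q(x,x)+Q(k,k)$, this gives (7). From (6),
$$Q(x,A_1(w))=\tfrac{d-1}{2d}Q(x,x)-\tfrac{d-1}{2}Q(k,l).$$
As $(d-1)z=(2d-1)A_1(w)-da$, the first identity in (8) follows. The second is $Q(y,g)=Q(y,k)/(2d)$. Finally, $p=\frac12Lu$ and $(I-L)(p-\Delta)=p$, which gives (9). □

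We use two standard facts [2]. The image of a constructible set under a regular map is constructible. A constructible set which maps into a set of dimension $b$, with fibers of dimension at most $b'$, has dimension at most $b+b'$.

A symmetric bilinear map $Q$ is a linear map $\mathrm{Sym}^2\mathbb C^{n+1}\to\mathbb C^n$. We write $xv$ for the symmetric product of $x$ and $v$. The two facts give the following counting rule.

**(R)** *Let $r$ linearly independent tensors depend algebraically on $b$ parameters. The maps $Q$ which annihilate all of them for some value of the parameters form a set of codimension at least $rn-b$.*

**Lemma 2.3.** *For generic $F$, the following hold for all nonzero $x\in\mathbb C^{n+1}$ and $v\in E$.*

- *(i) $Q_v(v,v)\ne0$.*
- *(ii) If $Q_x(x,v)=0$, then $Q_x(v,v)\ne0$.*
- *(iii) If $Q_x(x,v)=0$ and $x\in E$, then $Q_x(x,x)$ and $Q_x(v,v)$ are linearly independent.*

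*Proof.* Failure of (i) imposes $n$ linear conditions on $F$, with $n-1$ parameters. Given (i), the vectors $x,v$ in (ii) and (iii) are independent. Failure of (ii) means that $Q_x$ annihilates $xv$ and $v^2$. Failure of (iii) means that it annihilates $xv$ and $c_1x^2+c_2v^2$ for some $[c_1:c_2]\in\mathbb P^1$. In each case there are $2n$ conditions and $2n-1$ parameters. □

Call $w\in\Omega$ *controllable* if the vectors $\operatorname{adj}(A_\alpha'(w))\Delta(w)$, $\alpha\in\mathbb C$, span $\mathbb C^n$. Here adj denotes the adjugate matrix.

**Lemma 2.4.** *There is a polynomial $P(x,C)$, homogeneous in $x\in\mathbb C^{n+1}$ and in the symmetric trilinear map $C$, such that:*

- *(i) for every $F$, a finite point $x$ is controllable if and only if $P(x,C_x)\ne0$;*
- *(ii) $P(\xi,\cdot)\not\equiv0$ for every nonzero $\xi\in E$.*

*Proof.* Write $\operatorname{adj}(A_\alpha'(w))\Delta(w)=\sum_{i=0}^{n-1}\alpha^iv_i$ and $\kappa=\det(v_0,\dots,v_{n-1})$. Controllability means $\kappa\ne0$. The function $\kappa$ is a polynomial in the 3-jet of $F$ at $w$, in $1/\det F'$ and in $1/\det(I-L)$.

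To see that $\kappa\not\equiv0$, take the 3-jet at $(1,\dots,1)$ of
$$(w_1^{d_1},\dots,w_n^{d_n}),\qquad d<d_1<\dots<d_n. \tag{10}$$
Here $A_\alpha$ is the diagonal linear map with entries $\chi_{d_i}(\alpha)$, and no coordinate of $\Delta$ vanishes. The functions $\chi_{d_i}$ have distinct zeros. At the zero of $\chi_{d_i}$, the vector $\operatorname{adj}(A_\alpha')\Delta$ is a nonzero multiple of the $i$th basis vector. Thus $\kappa\neq0$.

For $N'$ large and then $N$ large,
$$P_0=(\det F')^N\det(I-L)^{N'}\kappa$$
is a polynomial in the 3-jet, and it is nonzero exactly at controllable points. Replacing $F(w+h)$ by $cF(w+Sh)$, with $c\ne0$ and $S\in GL_n$, multiplies $P_0$ by $c^{nN}(\det S)^{N-1}$. Evaluate $P_0$ on the jet
$$\big(C(x,x,x),\ dC(x,x,\cdot),\ d(d-1)C(x,\cdot,\cdot),\ d(d-1)(d-2)C\big),$$
with the free arguments restricted to $E$. The result is a nonzero polynomial in $(x,C)$. By the transformation rule it is homogeneous in each variable, and it changes only by a nonzero factor under the coordinate change $\operatorname{diag}(1,S)$.

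Write this polynomial as $x_0^rP(x,C)$, with $P$ not divisible by $x_0$. Then $P$ has the same two properties and satisfies (i). It satisfies (ii) for some $\xi\ne0$, and hence for all, because $GL_n$ is transitive on $E\setminus\{0\}$. □

Define the set of *exceptional directions* by
$$\mathcal B_F=\{[\xi]\in\mathbb P(E):\ P(\xi,C_\xi)\det F_d'(\xi)=0\}.$$
For each fixed $\xi$, membership in $\mathcal B_F$ is a nontrivial polynomial condition on $C_\xi$.

**Lemma 2.5.** *Let $\ell\subset\mathbb C^n$ be a complex affine line whose direction is not in $\mathcal B_F$. The points reached from $\ell$ by $n-1$ well defined steps of (4), with arbitrary complex parameters, are dense in $\mathbb C^n$.*

*Proof.* Parametrize $\ell$ by $\Phi_1(t)=w+t\xi$, and put
$$\Phi_{r+1}(t,\alpha_1,\dots,\alpha_r)=A_{\alpha_r}\big(\Phi_r(t,\alpha_1,\dots,\alpha_{r-1})\big).$$
All finite points near $[\xi]$ are controllable, by Lemma 2.4. Since $\chi_d(0)\ne0$, Lemma 2.1(ii) gives $\Phi_r(t,0,\dots,0)\to[\xi]$ as $t\to\infty$. So there is a polydisc of parameters on which $\Phi_1,\dots,\Phi_{n-1}$ take controllable values.

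Suppose that $\Phi_r$, $r<n$, has rank $r$ at a point of this polydisc, and let $V$ be the image of its differential. Choose $\alpha_r$ in its disc so that $\operatorname{adj}(M)\Delta\notin V$, where $M=A'_{\alpha_r}$ and $\Delta$ are evaluated at the value of $\Phi_r$. By Cramer's rule, the matrix $(M\ \ \Delta)$ has rank $n$ and its kernel is spanned by $(\operatorname{adj}(M)\Delta,-\det M)$. It is therefore injective on $V\oplus\mathbb C$, and $\Phi_{r+1}$ has rank $r+1$ at the chosen point.

Thus the rational map $\Phi_n$ is dominant. The Zariski open set on which all its steps are defined has a constructible image of dimension $n$, and such a set is dense. □

**Lemma 2.6.** *A generic $F$ has $d^n$ zeros, all simple, and $\mathcal B_F\ne\mathbb P(E)$. Moreover, for generic $F$ and every law $\mu$, almost every point is admissible.*

*Proof.* The first assertion is Bézout's theorem for generic systems, and the second follows by fixing one direction. For $\alpha\ne\alpha_*$, Lemma 2.1(ii) and Cauchy's formula show that $\det A_\alpha'\not\equiv0$. The jet (10) shows that $\det A'_{\alpha_*}(1,\dots,1)\ne0$ for generic $F$.

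Hence preimages of null sets under every $A_\alpha$ are null. For each parameter sequence, the initial points whose orbits leave $\Omega$ therefore form a null set. Fubini's theorem completes the proof. □

## 3. Global convergence results for the continuation method

We first list the algebraic conditions that will arise as limits of steps of the method. Let $x,x'\in\mathbb P^n$, represented by vectors with the same names, and let $Q=Q_x$.

If at least one of the two points is infinite, we say that $x$ is *linked* to $x'$ when one of the following holds for some vectors $v,h$ and scalars $\lambda,\nu$.

- $(L_1)$ $Q(x,x')=0$.
- $(L_2)$ $Q(x,v)=0$ and $Q(v,v)=\lambda Q(x,x')$. Here $v\in E$, and $x,v$ are independent.
- $(L_3)$ $Q(x,v)=0$, $Q(x+(d-1)v,h)=0$ and $(2d-1)Q(x,x)-Q(v,v)=\lambda Q(x,x')$. Here $v,h\in E$, and $x,v,h$ are independent.
- $(L_4)$ $Q(x,v)=0$, $Q(x,h)=\nu Q(v,v)$ and $Q(v,h)=\lambda Q(x,x')$. Here $h\in E$, $\nu v_0=0$, and $x,v,h$ are independent.
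- $(L_5)$ $Q(x,v)=0$ and $Q(x+(d-1)v,x')=0$. Here $x_0=v_0=1$ and $x'\in E$.

If $x=(1,w)$ and $x'=(1,w')$, we say that $x$ is linked to $x'$ when (9) holds for some vectors $u\ne0$ and $\Delta$, with $p=w-w'-u$, and one of the following holds.

- $(L_6)$ $\Delta=0$.
- $(L_7)$ $\Delta\ne0$, and the *direction* $\zeta=[\Delta]$ of the link lies in $\mathcal B_F$.

**Lemma 3.1.** *Fix $x$ and $x'$. Each of $(L_1)$–$(L_5)$ has codimension at least $n$ in the space of maps $Q$, and $(L_6)$ has codimension at least $2n$. For fixed $\zeta$, solvability of (9) with $u\neq0$, $p=w-w'-u$ and $[\Delta]=\zeta$ has codimension at least $2n-1$.*

*Proof.* We apply (R). After removing irrelevant scalings, the counts are as follows.

| Link | Tensors | Parameters | Number of parameters |
|---|---|---|---|
| $(L_1)$ | 1 | none | $0$ |
| $(L_2)$ | 2 | $[v],\lambda$ | $n$ |
| $(L_3)$ | 3 | $v,[h],\lambda$ | $2n$ |
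| $(L_4)$ | 3 | $([v],\nu),[h],\lambda$ | $2n$ |
| $(L_5)$ | 2 | $v$ | $n$ |

In $(L_4)$ the pair $([v],\nu)$ has only $n$ parameters, because $\nu v_0=0$.

The tensors in $(L_2)$–$(L_4)$ are independent. Indeed, modulo multiples of $x$ the tensor $v^2$ is nonzero, and $v^2,vh$ are independent. When $\nu=0$ in $(L_4)$, we also use the independence of $xv$ and $xh$. In $(L_5)$ both tensors are nonzero, and only the first has a nonzero $(0,0)$ component.

The first two equations in (9) are independent, and only the first involves $F(w)$. Let $\Delta=0$. If $p\ne0$, the third equation is nontrivial and, unlike the second, does not involve $F'$. This gives codimension at least $3n-n$. If $p=0$, then $u=w-w'$ is fixed, and the first two equations give $2n$.

Let $[\Delta]=\zeta$. If the third equation is $\theta$ times the second, then $\Delta=\theta p$ and $p-\Delta=-\theta u/2$, so $[u]=\zeta$. For $[u]\ne\zeta$ we therefore get $3n-(n+1)$. For $[u]=\zeta$ the first two equations have one parameter and give $2n-1$. □

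Let $\Pi$ be the hyperplane $\{x_1=0\}$ of $\mathbb P^n$.

**Lemma 3.2.** *Let $d\ge9$. For generic $F$ there is no infinite sequence $x^0,x^1,\dots$ in $\mathbb P^n$, each term linked to the next, such that either $x^0\in\Pi$ or none of the links has type $(L_7)$.*

*Proof.* **Step 1: independence of jets.** Let $X$ be a set of finite points and $S$ a set of infinite points, each set being linearly independent. We claim that $Q_x$ for $x\in X$ and $C_\zeta$ for $\zeta\in S$ can be prescribed simultaneously.

Independent points may be taken as coordinate points. The $r$-jet of a form of degree $D$ at the $i$th coordinate point consists of the coefficients of the monomials divisible by the $(D-r)$th power of the $i$th variable. These sets of monomials are disjoint if $D\ge2r+1$. We can thus prescribe the 3-jets on $S$. Adding $x_0^4G$, with $G$ homogeneous of degree $d-4\ge5$, preserves them and changes the 2-jets on $X$ arbitrarily. This proves the claim.

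**Step 2: a finite configuration.** Given such a sequence, begin with $X=S=\emptyset$ and examine $x^0,x^1,\dots$ in turn.

Stop at $x^i$ if it is finite and lies in the span of $X$, or if it is infinite and lies in the span of $S$. Otherwise add it to $X$ or $S$, according as it is finite or infinite, and record its link to $x^{i+1}$. If this link has type $(L_7)$ and its direction is outside the current span of $S$, add that direction to $S$ as well.

Both sets remain independent, so the process stops at some $x^N$. At that moment $f=|X|\le n+1$ and $s=|S|\le n$. Only finitely many patterns of point types, link types and additions can occur. Fix one, and introduce the following counts.

- $s_1$ is the number of terms of the sequence added to $S$.
- $s_2$ is the number of directions added to $S$.
- $r$ is the number of recorded $(L_7)$ links whose direction was not added.
- $f_0$ is the number of recorded $(L_6)$ links.
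- $f_\infty$ is the number of recorded links from a finite point to an infinite point.

Then $s=s_1+s_2$ and $f=f_\infty+f_0+s_2+r$. Put $\delta=1$ if $x^0\in\Pi$ and $\delta=0$ otherwise, and regard $\delta$ as part of the pattern.

**Step 3: the count.** The configurations of points and directions with this pattern have dimension at most
$$D_1=nf+(n-1)s+r(s-1)-\delta+b,$$
where $b=f-1$ if $x^N$ is finite and $b=s-1$ if it is infinite.

Fix a configuration. Impose on $F$ the recorded links, retaining the condition $\zeta\in\mathcal B_F$ only for the $s_2$ added directions. By Step 1 and Lemma 3.1, these conditions have codimension at least
$$D_2=n(s_1+f_\infty)+2nf_0+(2n-1)(s_2+r)+s_2 .$$
Hence
$$D_2-D_1=s+nf_0+r(n-s)+\delta-b. \tag{11}$$

If $x^N$ is infinite, (11) is positive. Suppose that $x^N$ is finite. Then $f_\infty\le s_1$, so $f\le s+f_0+r$, and (11) is positive if $r=0$ or $s<n$. In the remaining case a link of type $(L_7)$ occurs, so $\delta=1$. Then $s+\delta=n+1\ge f$, and (11) is again positive.

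For each pattern, the constructible set of pairs consisting of a configuration and a system thus has dimension less than $\dim\mathcal H_d$. Its projection to $\mathcal H_d$ lies in a proper algebraic subset. □

For $d\ge9$, let $\Sigma\subset\mathcal H_d$ be a proper algebraic subset outside which Lemmas 2.3, 2.6 and 3.2 hold. It does not depend on $\mu$.

**Lemma 3.3.** *Let $d\ge9$ and $F\notin\Sigma$, and assume $(M_1)$ and $(M_2)$. Let $U$ be an open set containing all zeros of $F$, and let $\sigma$ be the first $m\ge0$ with $w_m\in U$. Then $\varphi(w)=\mathbb E_w\,2^{-\sigma}$ is bounded away from zero on the admissible points.*

*Proof.* Call a sequence of admissible points $x^{(j)}$ *bad* if $\varphi(x^{(j)})\to0$. Let $K\subset\mathbb P^n$ be the set of limits of convergent bad sequences. It is closed and disjoint from $U$. Since $\mathbb P^n$ is compact, it suffices to prove that $K$ is empty.

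The Markov property gives $\int\varphi(A_\alpha w)\,d\mu(\alpha)\le2\varphi(w)$. Hence every bad sequence has a subsequence whose image under $A_\alpha$ is bad for $\mu$-almost every $\alpha$. These parameters are dense in $\mathbb C$ and include $0$ and $\alpha_*$. In particular $A_\alpha(K\cap\Omega)\subset K$ for every $\alpha$. As $K$ misses $U$, Lemma 2.5 shows that
$$\text{every affine line contained in }K\text{ has its direction in }\mathcal B_F. \tag{12}$$

We claim that every point of $K$ is linked to a point of $K$, and that type $(L_7)$ is needed only if $K$ contains an affine line.

Take a bad sequence converging to the given point, and form the vectors of Lemma 2.2 along it. We suppress the index $j$. After passing to a subsequence, we may assume that $a$ and $z$ are bad sequences, that all normalized vectors and all bounded vectors below converge, and that all norms and ratios of norms converge in $[0,\infty]$. Write
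$$\hat a=\lim a/|a|,\qquad \hat z=\lim z/|z|.$$
Both represent points of $K$. Note that $x,k,l,a,z$ all have zeroth coordinate $1$, and that $g$ has a fixed nonzero zeroth coordinate.

**Finite limit.** Let $x\to\xi=(1,w)$ and $Q=Q_\xi$.

*Case 1: $k$ is unbounded.* Then $v=\lim k/|k|\in E$ and $Q(\xi,v)=0$, so $Q(v,v)\ne0$ by Lemma 2.3. By (7), $\theta=\lim|k|^2/|a|$ is finite. Hence $\hat a\in E$ and $Q(\xi,\hat a)=-\gamma\theta Q(v,v)$. This is $(L_1)$ if $\theta=0$, and $(L_2)$ otherwise.

*Case 2: $k$ is bounded and $a$ is unbounded.* Then $\hat a\in E$, and (7) gives $Q(\xi,\hat a)=0$. This is $(L_1)$.

*Case 3: $k$ and $a$ are bounded and $l$ is unbounded.* By (6), for every $\alpha\ne0$ the points $A_\alpha(x)$ tend in $\mathbb P^n$ to the infinite point $\lim l/|l|$. This point lies in $K$, and (6) gives $(L_5)$.

*Case 4: $k$, $a$ and $l$ are bounded.* Then $u$, $a$ and $\Delta$ converge, and (9) holds in the limit. The limit of $u$ is nonzero because $F(w)\ne0$. The set $K$ contains $\lim a+\alpha\lim\Delta$ for all $\alpha$. We obtain a link to $\lim a$. It has type $(L_6)$ if $\lim\Delta=0$, and type $(L_7)$ otherwise, by (12).

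**Infinite limit.** Let $t=|x|\to\infty$, $x/t\to\xi\in E$ and $Q=Q_\xi$. The bilinear identities in (6)–(8) also hold for $Q_{x/t}$, which tends to $Q$. By (6) and Lemma 2.3(i), $\xi$ and $\lim k/|k|$ are independent.

*Case 5: $|k|/t\to\infty$.* Put $v=\lim k/|k|\in E$. Then $Q(\xi,v)=0$ and $Q(v,v)\ne0$. By (7), $\theta=\lim|k|^2/(t|a|)$ is finite and $Q(\xi,\hat a)=-\gamma\theta Q(v,v)$. This is $(L_1)$ or $(L_2)$.

*Case 6: $k/t\to v\in E\setminus\{0\}$ and $l$ is unbounded.* Put $h=\lim l/|l|\in E$. By (6),
$$Q(\xi,v)=0,\qquad Q(\xi+(d-1)v,h)=0.$$
If $h=c_1\xi+c_2v$, then $c_1Q(\xi,\xi)+(d-1)c_2Q(v,v)=0$, contrary to Lemma 2.3(iii). So $\xi,v,h$ are independent. The same lemma gives
$$W=(2d-1)Q(\xi,\xi)-Q(v,v)\ne0.$$
By (7), $\theta=\lim t/|a|$ is finite and $Q(\xi,\hat a)=\gamma\theta W$. This is $(L_1)$ or $(L_3)$.

*Case 7: $k/t\to v\in E\setminus\{0\}$ and $l$ is bounded.* Then $g/t\to v/(2d)$, $Q(\xi,v)=0$ and $Q(v,v)\ne0$. By (8), $\theta=\lim t/|z|$ is finite and $Q(\xi,\hat z)=\theta Q(v,v)/(2d)$. This is $(L_1)$ or $(L_2)$.

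*Case 8: $|k|/t\to0$.* Put $v=\lim k/|k|$ and $h=\lim g/|g|$, so that $Q(\xi,v)=0$. If $Q(\xi,\hat z)=0$, we have $(L_1)$. Otherwise the first identity in (8) shows that $\lambda=\lim t|z|/(|k||g|)$ is finite and
$$Q(v,h)=\lambda Q(\xi,\hat z). \tag{13}$$
Since $|z|\ge1$ and $t/|k|\to\infty$, we get $|g|\to\infty$, so $h\in E$.

Divide the second identity in (8) by $t|g|$, and use $y/t\to\xi$. This gives
$$Q(\xi,h)=\nu Q(v,v),\qquad \nu=d\gamma\lim\frac{|k|^2}{t|g|}. \tag{14}$$
If $v\notin E$, then $k$ is bounded and $\nu=0$. If $v\in E$, then $\nu$ is finite because $Q(v,v)\ne0$. In both cases $\nu v_0=0$.

If $\xi,v,h$ are independent, we have $(L_4)$. Otherwise $h=c_1\xi+c_2v$. If $c_2=0$, then (14) contradicts Lemma 2.3(i) when $\nu=0$, and Lemma 2.3(iii) when $\nu\ne0$. So $c_2\ne0$. Then $v\in E$, and (13) becomes $c_2Q(v,v)=\lambda Q(\xi,\hat z)$, which is $(L_2)$.

This proves the claim. Suppose now that $K\ne\emptyset$. If $K$ contains an affine line, it contains the projective closure of that line, and we choose $x^0\in K\cap\Pi$. Otherwise we choose any $x^0\in K$. Repeated use of the claim gives a sequence excluded by Lemma 3.2. Hence $K=\emptyset$. □

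We can now prove the main result. Let $T$ be the least $m\ge0$ for which some zero $\tau$ satisfies
$$|w_{m+i}-\tau|\le2^{-3^i}\qquad\text{for all }i\ge0,$$
and let $T=\infty$ if there is no such $m$.

**Theorem 3.4.** *Let $n\ge1$ and $d\ge9$. There is a proper algebraic subset $\Sigma\subset\mathcal H_d$ such that the following hold for every $F\notin\Sigma$ and every law $\mu$ satisfying $(M_1)$ and $(M_2)$.*

*(i) Almost every $w_0\in\mathbb C^n$ is admissible. There is $q=q(F,\mu)<1$ such that, for every admissible $w_0$,*
$$\Pr(T\ge m)\le8q^m,\qquad m\ge0. \tag{15}$$
*In particular, (4) converges almost surely to a zero of $F$ with R-order at least three. For $0<\varepsilon<\frac12$, the expected number of steps after which the error stays at most $\varepsilon$ is at most*
$$C(F,\mu)+\log_3\log_2(1/\varepsilon).$$

*(ii) For almost every $w_0$, each of the $d^n$ zeros is the limit with positive probability.*

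*Proof.* The first assertion is in Lemma 2.6. Take constants $C_0,c_0$ in Lemma 2.1 that serve all zeros, and put
$$c=\max\Big\{c_0,\ 8\int\eta\,d\mu\Big\},\qquad U=\bigcup_{F(\tau)=0}B(\tau,e^{-2c}).$$
Markov's inequality gives, with a factor two to spare,
$$\mu\{\eta>2^ic\}\le2^{-i-2}. \tag{16}$$
Since $\varphi(w)\le\Pr_w(\sigma\le N)+2^{-N}$, Lemma 3.3 provides $N\geq1$ and $\beta>0$ such that
$$\Pr{}_w(\sigma\le N)\ge\beta\qquad\text{for every admissible }w. \tag{17}$$
Thus $\Pr_w(\sigma>iN)\le(1-\beta)^i$. It follows that $M(\rho)=\sup_w\mathbb E_w\rho^\sigma$, with the supremum over admissible $w$, tends to $1$ as $\rho\downarrow1$.

We use the standard device of repeated attempts, as in [4]. In each attempt we wait until the orbit is in $U$, say at time $m$. The attempt *fails at $i$* if $i\geq0$ is the first index with $\eta(\alpha_{m+i})>2^ic$. The next attempt then begins at time $m+i+1$. If the attempt never fails, Lemma 2.1 gives $T\le m$.

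By (16), each attempt fails with conditional probability at most $\frac12$, so almost surely one succeeds. Choose $\rho\in(1,2)$ so close to $1$ that
$$M(\rho)\le2,\qquad M(\rho)\sum_{i\ge0}\rho^{i+1}2^{-i-2}\le\tfrac34 .$$
Summing over the number of failed attempts and using the strong Markov property, we get
$$\mathbb E\,\rho^T\le2\sum_{r\ge0}(3/4)^r=8.$$
This proves (15) with $q=1/\rho$. After time $T$, a further $\lceil\log_3\log_2(1/\varepsilon)\rceil$ steps suffice, which completes (i).

For (ii), take $[\xi]\notin\mathcal B_F$. By Lemma 2.1(ii), $[\Delta(t\xi)]\to[\xi]$ as $t\to\infty$. Hence the conditions $\Delta(w_0)\ne0$ and $[\Delta(w_0)]\notin\mathcal B_F$ hold on a nonempty Zariski open subset of $\Omega$.

For such $w_0$, apply Lemma 2.5 to the line $\{A_\alpha(w_0):\alpha\in\mathbb C\}$. For any zero $\tau$, a nonempty open set of parameters $(\alpha_0,\dots,\alpha_{n-1})$ gives $w_n\in B(\tau,e^{-2c})$. This set has positive probability by $(M_1)$. The orbit then converges to $\tau$ with probability at least $\frac12$. □

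### 3.1. Special cases and applications

For a given system, finitely many parameter values are enough.

**Corollary 3.5.** *Let $d\ge9$ and $F\notin\Sigma$. There is a law supported on finitely many Gaussian rationals, depending on $F$, for which (15) holds for almost every $w_0$, with $q<1$ independent of $w_0$.*

*Proof.* Apply the preceding proof to $\mu_0$. Its admissible set has full measure and is invariant under $A_\alpha$ for every Gaussian rational $\alpha$. Choose a finite set $\Lambda$ of Gaussian rationals with $N\mu_0(\mathbb C\setminus\Lambda)\le\beta/2$, so that $\mu_0(\Lambda)\ge\frac12$. For $\mu_0$ conditioned on $\Lambda$, inequality (16) remains true, and (17) holds on that invariant set with $\beta/2$ in place of $\beta$. The proof of (15) used only these two inequalities. □

The parameters can also be fixed once for all systems.

**Corollary 3.6.** *There is a sequence $(\alpha_m)$ of Gaussian rationals with the following property. For every $n\ge1$ and $d\ge9$, method (4) converges to a zero with R-order at least three for all $(F,w_0)$ in an open subset of full measure of $\mathcal H_d\times\mathbb C^n$.*

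*Proof.* Draw the sequence from $\mu_0$. By Fubini's theorem, almost every sequence gives $T<\infty$ for almost every $(F,w_0)$, simultaneously for all $n$ and $d\geq9$. By the Borel–Cantelli lemma we may also assume that $\log(1+|\alpha_m|)\le m$ for large $m$.

Fix such a sequence, and a pair with $F\notin\Sigma$ and $T<\infty$. For large $m$ we have $|w_m-\tau|<e^{-4m}$ and $\eta(\alpha_{m+i})\le2^i\cdot2m$ for all $i\geq0$. These inequalities persist for nearby pairs. Lemma 2.1 with $c=2m$ then gives $T<\infty$ on a neighborhood of the pair. □

In one variable the restriction on the degree can be relaxed.

**Proposition 3.7.** *For $n=1$, Theorem 3.4 holds for every $d\ge3$.*

*Proof.* It suffices to show that the set $K$ in Lemma 3.3 is empty for generic $F$. Call $w\in\Omega$ *good* if $F(w)F''(w)\ne0$. At a good point $\Delta\ne0$, so a good point in $K$ would force $K\supset\mathbb C$. Hence $K$ contains neither good points nor zeros.

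After a translation and a normalization, $F=w^d+O(w^{d-2})$. Then $A_{\alpha_*}(w)=O(1/w)$ at infinity, so $\infty\in K$ implies $0\in K$. For $d\ge4$, the point $0$ is generically good. For $F=w^3+b_1w+b_0$, every $A_\alpha$ sends $0$ to $-b_0/b_1$, which is generically good. Thus $\infty\notin K$.

A finite point outside $\Omega$ is a pole of $A_0$ or of $\Delta$, and hence of $A_\alpha$ for all but at most one $\alpha$. It is therefore not in $K$. So any $w\in K$ has $F''(w)=0$, and its image $w'=w-u\ne w$ also lies in $K$. This gives
$$F''(w)=F''(w')=F(w)+F'(w)(w'-w)=0.$$
These are three independent linear conditions on $F$ with two parameters. A generic $F$ does not satisfy them. □

## 4. Remark and examples

**Remark 4.1.** The value $\alpha_*$ is the zero of $\chi_d$. Thus $A_{\alpha_*}$ solves a homogeneous system of degree $d$ in one step wherever it is defined, while keeping third order at simple zeros. It brings typical distant points back in one step, which explains why (15) can be independent of $w_0$. The proof uses compactness and gives no estimate of $C(F,\mu)$, so no claim of polynomial complexity is made.

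**Example 4.2 (bounded parameters do not suffice).** Let
$$\psi(t)=t^6-5t^4+15t^2+21,\qquad F(t_1,\dots,t_n)=(\psi(t_1),t_2,\dots,t_n),$$
regarded as an element of $\mathcal H_d$ with $d\ge9$. Since $\psi=(t^2+1)(t^4-6t^2+21)$, all zeros of $F$ are simple. We have
$$\psi(\pm1)=32,\qquad \psi'(\pm1)=\pm16,\qquad \psi''=30(t^2-1)^2.$$
Let $e_1$ be the first basis vector. Newton's map exchanges $e_1$ and $-e_1$, and its derivative $L$ vanishes to second order at both points. Hence, near $\pm e_1$,
$$|A_\alpha(w)\pm e_1|\le C_1(1+|\alpha|)\,|w\mp e_1|^2 \tag{18}$$
for some $C_1\ge1$.

Given $R>0$, choose $r>0$ so small that the closed balls $\bar B(\pm e_1,r)$ lie in $\Omega$, contain no zero, and are mapped into $B(\mp e_1,r/2)$ by every $A_\alpha$ with $|\alpha|\le R$. These properties persist for all systems near $F$ in $\mathcal H_d$.

So there is a nonempty open set of pairs $(F,w_0)$ on which (4) fails for *every* parameter sequence bounded by $R$, even an adaptively chosen one. In particular, the customary range $[0,1]$ cannot give Theorem 3.4, and the finite set in Corollary 3.5 must depend on $F$.

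**Example 4.3 (genericity cannot be dropped).** Take the unperturbed system of Example 4.2 and any $\mu$ satisfying $(M_1)$. The random variable
$$Y=\sum_{i\ge0}2^{-i-1}\log\big(C_1(1+|\alpha_i|)\big)$$
has finite mean, so $\Pr(Y\le c)\ge\frac12$ for large $c$. On this event, if $|w_0-e_1|<e^{-2c}$, induction in (18) gives
$$|w_m-(-1)^me_1|\le e^{-2^mc}.$$
Thus, from an open set of initial points, the method fails with probability at least $\frac12$.

## 5. Conclusions

The parameter of the Chebyshev–super-Halley continuation method can supply global convergence while the order remains three. For generic complex polynomial systems of degree at least nine, in every dimension, a parameter drawn according to $(M_1)$ and $(M_2)$ gives almost sure cubic convergence from almost every point. The expected number of steps is bounded independently of that point. In one variable the result holds from degree three.

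The degrees $2\le d\le8$ in several variables are not covered. The bound $d\ge9$ enters only through the independence of jets in Lemma 3.2. Laws without atoms and estimates for $C(F,\mu)$ also remain to be studied.
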